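# Can Consent Replace a Ban on Voter Data? Targeted Benefits and the Right to Disclose

Claude

*Autonomous unpublished manuscript*

**Abstract.** Senkov and Samsonov (2024) show that, when the budget is large, voters gain if politicians who compete with local public goods have no data on them. We ask how far this gain can be kept or enlarged when a regulator designs the data but each voter may withhold or disclose her own record. We characterize all allocations that arise in pure-strategy equilibria where politicians treat unexpected disclosures like expected ones and voters disclose only for a strict gain. In the original, exactly tied election, some consent regime has an equilibrium that beats a ban whenever the budget falls short of universal provision. Once the Incumbent's lead passes an explicit threshold, at most 1/64 of the vote, no consent regime serves anyone but swing voters or induces more spending than full information. The threshold is exact over a wide range of budgets. Above it, the best consent regime can deliver an arbitrarily small fraction of the benefits of a ban.

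**Keywords:** microtargeting; consent; verifiable disclosure; distributive politics

**JEL Classification Numbers:** D72, D82, D83.

## 1 Introduction

Is it enough to let each voter decide who sees her data? European law makes explicit consent a condition for using personal data to target online political advertising (Regulation (EU) 2024/900, Article 18). Senkov and Samsonov (2024) give a reason to restrict such data. With a large budget, informed politicians serve a narrow group of swing voters, whereas uninformed ones must spend broadly. Their uninformed scenario, however, is a ban: a politician cannot use a voter's data even if the voter wants her to.

We determine what can be achieved without a ban. A regulator attaches arbitrary labels to voters. The labels may be random, may differ between the two politicians, and may be chosen by voters from menus. Each voter can withhold her labels, and she can hand her verifiable record to either politician or to both. We also let the Incumbent start with a lead $\delta\ge0$, where $\delta=0$ is the original model. All results concern the pure-strategy equilibria defined in Section 3, in which politicians apply one rule to expected and unexpected records and voters disclose only for a strict gain.

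Proposition 1 lists every attainable allocation. In an exactly tied election, the list leaves room to improve on the ban at every budget short of universal provision. With a large budget, for example, the regulator can hide the Incumbent's wavering supporters among the poor, so that she must serve both groups.

Our main result is that a very small lead removes this room. Let $\ell$ and $r$ be the masses of left- and right-leaning swing voters, and let $v$ be the budget. If

$$\frac{\delta v}{\ell+\delta}>\left(\sqrt{\ell+r}-\sqrt{\ell}\right)^2,$$

or simply if $\delta\ge 1/64$, then only swing voters are served, whatever the regulator does. Spending is no higher than with fully informed politicians. For $\ell+r\le v\le 1-r/2$, the displayed threshold cannot be lowered.

The reason is that an Incumbent with a lead saves money by letting some supporters defect. These voters go unserved, so they want to prove that their votes are at stake. If her marginal spending goes to a broad group in which few votes move, she gladly redirects it to them. Broad spending therefore survives only when there are almost no such voters.

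As an illustration, suppose that about a tenth of voters are swing voters and the budget can serve half of the population. With a lead of 0.1 percentage points, a ban brings the public good to 43% of voters. No consent regime brings it to more than 4.5%.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results and Section 5 discusses their limits. Appendix A contains the proofs. Appendix B shows that the loss remains unbounded if voters can only disclose publicly.

## 2 Literature

The closest paper is Senkov and Samsonov (2024), from which we take the electorate, the payoffs and the welfare criterion. They compare two exogenous information structures, and their voters make no decisions about data. Their model builds on Myerson (1993), Dixit and Londregan (1996), and Lizzeri and Persico (2001). Eguia and Nicolò (2019) and Titova (2025) vary what voters know about politicians. Here voters influence what politicians know about them.

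Our disclosure stage follows Grossman (1981) and Milgrom (1981). Their unraveling logic explains why a plain opt-in rule fails (Proposition 4(d)). The main question is whether richer designs can succeed, as they do in markets. Ali, Lewis, and Vasserman (2023) show that partial disclosure, or disclosure to selected competitors, can leave consumers better off than under either full or no personalization. We borrow both instruments from them. Ali, Kleiner, and Zhang (2024) show that disclosure can essentially replicate information design in contracting problems where full revelation is the sender's worst outcome. Sun (2026) finds, in a market with correlated data, that consent weakly dominates both laissez-faire and a ban on use. Our conclusion is the opposite once the Incumbent has a small lead, because a swing voter can gain from being identified.

Choi, Jeon, and Kim (2019) and Acemoglu et al. (2022) find excessive disclosure when one person's data are informative about others. In our model a record says nothing about other voters. The harm works through the spending needed to win.

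Finally, asking which outcomes arise across all information structures follows Bergemann, Brooks, and Morris (2015). Using labels as recommended actions follows Bergemann and Morris (2016).

## 3 Model

### 3.1 Motivation

We give the regulator more power than any actual agency has. She knows every voter's type and can pool or separate voters as she likes. Her only constraint is that voters control their own records. An impossibility result for this regulator also covers simpler policies, such as income brackets, noisy scores and optional certificates.

Senkov and Samsonov model incumbency advantage by awarding ties to the Incumbent. We allow this advantage to have positive size. We also treat the budget as a cap on promises.

### 3.2 Voters and politicians

Voters are points $(t,\omega)$ distributed uniformly on $[0,1]^2$, and $E$ denotes the average over voters. Low types $t$ are poor and left-leaning. The coordinate $\omega$ only serves to split voters of the same type.

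A voter gets $-(1-t)$ if the Incumbent (she) wins and $-t$ if the Challenger (he) wins. She gets an additional $\alpha(1-t)$ if the winner serves her with the public good. She observes who has promised her the good and votes sincerely.

Promises matter only to the *swing voters* in $L=(\frac12-\ell,\frac12)$ and $R=(\frac12,\frac12+r)$, where

$$\ell=\frac{\alpha}{2(2-\alpha)},\qquad r=\frac{\alpha}{2(2+\alpha)}=\frac{\ell}{1+4\ell}.\tag{1}$$

A voter in $L$ supports the Challenger unless the Incumbent alone promises her the good. A voter in $R$ supports the Incumbent unless the Challenger alone does so. Everyone else, including the poorest, is a *partisan*.

The Incumbent wins if her vote share is at least $\frac12-\delta$. The winner's payoff is the budget $v\in(0,1]$ minus the mass of voters served. The loser's payoff is zero.

### 3.3 Consent regimes

A *consent regime* assigns each voter a nonempty menu of label pairs. One label in a pair is shown to the Incumbent and the other to the Challenger. A label is a real number or a *blank*, which is the same for all voters.

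First, each voter picks a pair from her menu and may replace either label by the blank. She then keeps her *record*, gives it to one politician, or *publishes* it by giving it to both. The record verifiably shows her type, her two labels and its recipients. A politician's *observation* of a voter is the record if it was received, and the label otherwise.

Next, knowing the distribution of these choices, the politicians simultaneously choose promises $x$ and $y$. A promise maps observations to probabilities of being offered the good. As in the original uninformed scenario, the two politicians' draws are independent and are realized before the vote. All choices and promises are measurable.

Let $X$ and $Y$ be the probabilities that the Incumbent and the Challenger assign to a voter. Promises are feasible if $EX\le v$ and $EY\le v$. The Incumbent wins if and only if

$$M:=E[1_LX(1-Y)]-E[1_RY(1-X)]\ \ge\ -\delta.$$

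### 3.4 Social welfare of voters

The Incumbent wins in every equilibrium (Lemma 1). The *allocation* is $q(t)=E[X\mid t]$, and statements about it hold almost everywhere. Social welfare equals $-\frac12+\alpha U(q)$, where

$$U(q)=\int_0^1(1-t)\,q(t)\,dt$$

is the *surplus* from the public good. We write

$$s=\int_0^1q,\qquad a=\int_Lq,\qquad b=\int_Rq,\qquad p=s-a-b,\qquad f=r-b.$$

Thus $s$ is total spending, $p$ is spending on partisans, and $f$ is the unserved mass of $R$. A planner would serve $[0,v]$.

### 3.5 Assumptions

**Assumption 1.** $0<\alpha<1$ and $0\le\delta<\min\{r,v\}$.

The first part is from the original model. It implies $r<\ell<\frac12$ and $r<\frac16$. With a larger lead than the second part allows, the Incumbent would always win without spending.

**Assumption 2.** A voter hands over her record only if this is strictly better for her than keeping it with the same labels.

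### 3.6 Solution concept

The votes gained by promising the good to a given voter are

$$H=1_L(1-Y)+1_RY\quad\text{for the Incumbent},\qquad G=1_LX+1_R(1-X)\quad\text{for the Challenger}.$$

A politician's *yield* at an observation is the conditional expectation of this gain. A record reveals the voter's type and the rival's observation, so its yield is defined even if nobody sends it.

Promises *follow the cutoffs* $\lambda,\mu\in[0,1]$ if three conditions hold:

- $x=1$ where the Incumbent's yield exceeds $\lambda$, and $x=0$ where it is below $\lambda$;
- $y=1$ where the Challenger's yield exceeds $\mu$, and $y=0$ where it is below $\mu$;
- $\mu(v-EY)=0$.

**Lemma 1.** *Fix the voters' choices.*

*(a) In every pure Nash equilibrium between the politicians, the Incumbent wins. If $s>0$, then $M=-\delta$ and, almost surely, the promises follow some cutoffs and $X=0$ where her yield is zero.*

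*(b) Feasible promises that give $M=-\delta$ and almost surely follow cutoffs with $\lambda>0$ form a Nash equilibrium.*

An *equilibrium* of a consent regime consists of voters' choices and promises such that:

- **(E1)** the promises form a pure Nash equilibrium given the voters' choices;
- **(E2)** almost every voter maximizes her probability of being served by the winner, subject to Assumption 2;
- **(E3)** if $s>0$, one pair of cutoffs from Lemma 1(a) is also followed at every possible record.

Condition (E3) is sequential rationality for a continuum of voters. A single voter has no mass, so without it a politician could ignore any evidence at no cost. The condition makes her treat one voter as she must treat a group.

An allocation is *attainable* if it arises in an equilibrium of some consent regime. We write $U^*$ for the supremum of $U$ over attainable allocations.

## 4 Analysis

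The right to disclose gives voters two guarantees. The first comes from approaching the Incumbent privately and the second from publishing.

**Lemma 2.** *In an equilibrium with $s>0$, the following hold almost surely.*

*(a) If $X<1$, then $H\le\lambda$. If $0<X<1$, then $H=\lambda$.*

*(b) If $\lambda<1$, then $X\ge\mu$ on $L$ and $X\ge1-\mu$ on $R$.*

Our benchmarks are the two original scenarios, in which voters have no choices. Under a *ban* the politicians observe nothing. Under *full information* all records are published.

**Lemma 3.** *Under full information, Nash equilibrium spending is $\bar s=\min\{r,v\}-\delta$. Under a ban, if $\delta<rv$, it is*

$$s_B=\frac{rv-\delta}{\ell(1-v)+rv},$$

*and the surplus is $U_B=s_B/2$.*

At $\delta=0$ these are the spending levels found by Senkov and Samsonov, and both change continuously with the lead. We now describe everything that consent can achieve. Put

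$$m=\frac{\ell+\delta}{v}.$$

**Proposition 1.** *An allocation with $s\le v$ is attainable if and only if it satisfies at least one of the following conditions.*

**(I)** *No partisan is served, $s\le\bar s$, and $(1-v)a+vb\ge rv-\delta$.*

**(II)** *$\delta=0$, $q=1$ on $R$, and either $v>\ell$ or $(\ell+r-v)s\le r(\ell-a)$.*

**(III)** *$q=1$ on $L$, $q\ge1-m$ on $R$, and $\delta<f\le\delta+m(1-v)$. Moreover,*

$$\Gamma:=\min\Big\{r-\frac{f-\delta}{m},\ v-\ell\Big\}>0\qquad\text{and}\qquad\delta(\ell+r+p)\le f\,\Gamma.\tag{2}$$

In (I), each unit that the Incumbent spends buys a full vote, so no record offers her a better deal. In (II), all her wavering supporters are served, and the regulator can pool them with poor partisans. This requires an exact tie, because an Incumbent with a lead does not keep all her supporters. In (III), the supporters she may lose face a lottery generous enough to keep them from disclosing.

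With a positive lead, only (III) reaches partisans. The next proposition, our main result, says when it is available. Define

$$\tau=\left(\sqrt{\ell+r}-\sqrt\ell\right)^2.$$

**Proposition 2.** *(a) Suppose that $\delta v>\tau(\ell+\delta)$ or that $\delta\ge1/64$. Then the attainable allocations are exactly those in (I). In every equilibrium of every consent regime, no partisan is served and spending is at most its full-information level.*

*(b) Suppose that $\ell+r\le v\le1-r/2$ and $\delta v<\tau(\ell+\delta)$. Then some attainable allocation serves an interval of the poorest partisans and spends more than $r$.*

Lemma 2 explains the size of the threshold. Partisans can be served only if $\lambda<1$. A voter in $R$ then defects with probability at most $\lambda\mu$, and the Incumbent gives up her whole lead, so $\delta\le\lambda\mu r$. Neither politician's cutoff exceeds the average yield of that politician's spending, which gives $\lambda\le r/s$ and $\mu\le m$. Hence $\delta s\le mr^2$. When swing voters are few, broad spending is compatible only with a tiny lead.

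**Proposition 3.** *Under the hypothesis of Proposition 2(a),*

$$U^*=a^*\Big(\frac12+\ell-\frac{a^*}{2}\Big)+\frac{b^*(1-b^*)}{2},\qquad b^*=\bar s-a^*,$$

*where $a^*=\bar s$ if $v\le\frac12$, and $a^*=\min\{\bar s,\frac{(1-v)\delta}{2v-1}\}$ otherwise. The hypothesis holds whenever $\frac{r^2}{2v}\le\delta\le\frac{rv}{2}$, and in that range*

$$\frac{\alpha}{18v}\le\frac{U^*}{U_B}\le\frac{2\alpha}{v}.$$

This range of leads is nonempty whenever $\alpha\le4v^2$, and it shrinks to zero with $\alpha$. So at any fixed budget there are arbitrarily close elections in which the best consent regime delivers an arbitrarily small fraction of the ban's surplus.

The exactly tied election is different. For $v>\ell$, define two allocations. The allocation $q_R$ first serves all of $R$. The allocation $q_L$ first serves all of $L$ and serves each voter in $R$ with probability $1-\ell/v$. Each then uses the remaining budget to raise $q$ to one, from the poorest type upward.

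**Proposition 4.** *Let $\delta=0$.*

*(a) If $v\le r$, then $U^*=v(\frac12+\ell-\frac v2)$.*

*(b) If $v>\ell$, then $U^*=\max\{U(q_R),U(q_L)\}$. This equals the planner's surplus if and only if $v\ge\frac12+r$.*

*(c) $U^*>U_B$ for every $v<1$.*

*(d) If $v<1$ and all labels are blank (plain opt-in), then in every equilibrium no partisan is served and $s\le r$.*

For $v<r$, the value in (a) is that of the best informed equilibrium in Senkov and Samsonov. No consent regime improves on their small-budget result. For $r<v\le\ell$, the optimum is the better of the two linear programs given by (I) and (II). Parts (b) and (c) show that their large-budget result can be improved, and part (d) shows that consent without labels does not deliver broad spending.

Table 1 gives the example from the Introduction. Its critical lead is about $0.00076$.

| | $\delta=0$ | $\delta=0.001$ |
|---|---|---|
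| Planner | 0.375 | 0.375 |
| Ban | 0.225 | 0.215 |
| Best consent regime | 0.373 | 0.024 |

*Table 1: Surplus for $\alpha=1/5$ and $v=1/2$.*

## 5 Discussion

Ignorance helps voters in this model because it forces the winner to serve many people in order to reach the few whose votes can move. Those few would rather be identified. Once the lead exceeds the threshold, no design of the data prevents this. To keep the gain from uninformed politicians, a rule must also stop them from conditioning benefits on information that voters volunteer.

The negative results cover every equilibrium of every regime. The positive results construct one equilibrium, in which indifferent voters accept their assigned labels, and we do not claim that it is unique.

Two restrictions matter. First, as in the original model, we study pure strategies with no aggregate uncertainty, which is why the Incumbent always wins. We say nothing about regimes that have only mixed equilibria. Second, disclosure is free and verifiable. Whether a cost of disclosure can restore broad spending is left open.

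## Appendix

### A Proofs

Statements about voters hold almost surely. We use three expressions for the Incumbent's net gain:

$$M=E[XH]-E[1_RY]=a-E[YG]=E[1_LXH]-E[1_R(1-X)H].\tag{3}$$

In $E[XH]$ and $E[YG]$, the gains $H$ and $G$ may be replaced by the corresponding yields.

**Proof of Lemma 1.** (a) If the Challenger wins, then $EY>0$, and scaling $y$ down slightly preserves his victory at a lower cost. So the Incumbent wins. No feasible promise of the Challenger gives $M<-\delta$, since a scaled-down version would earn him a positive payoff. If $s>0$, no promise of the Incumbent costing $s$ gives $M>-\delta$, since she could scale it down. In particular $M=-\delta$.

Hence neither politician can gain votes by moving spending from lower to higher yields. Let $\lambda$ be the essential infimum of her yield on $\{X>0\}$. Let $\mu$ be the essential supremum of his yield on $\{Y<1\}$, or zero if that set is null. The first two cutoff conditions follow. If $\mu>0$ and $EY<v$, he could gain votes by spending more, so the third holds too. Finally, she could cancel any spending at zero yield without changing $M$.

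(b) By (3) and the cutoffs, a deviation $X'$ raises $M$ by at most $\lambda(EX'-EX)$. Every cheaper promise therefore loses. A feasible deviation $Y'$ lowers $M$ by at most $\mu(EY'-EY)\le0$, so it also loses. ∎

When $s>0$, the cutoffs give

$$E[XH]\ge\lambda s,\qquad E[YG]\ge\mu v,\qquad E[(1-Y)G]\le\mu(1-v).$$

Using (3), $M=-\delta$ and $EG=a+f$, we obtain

$$\lambda s+\delta\le E[1_RY],\tag{4}$$

$$\mu v\le a+\delta,\qquad f-\delta\le\mu(1-v).\tag{5}$$

In particular $\mu\le m$.

**Proof of Lemma 2.** (a) Giving the record to the Challenger alone does not change $X$, so nobody does it, by Assumption 2. Consider a voter with $H>\lambda$. If the Incumbent holds her record, its yield is $H$, and so $X=1$. Otherwise neither politician holds it. Giving it to the Incumbent alone would leave $Y$ and $H$ unchanged and secure the good, by (E3). Thus (E2) gives $X=1$ again.

The event $\{0<X<1\}$ is determined by the Incumbent's observation. On it, the conditional mean of $H$ is $\lambda$ and $H\le\lambda$. Hence $H=\lambda$ there.

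(b) Suppose that $x<\mu$ at a published record from $L$. The Challenger's yield is $x$, so $y=0$. The Incumbent's yield is then $1>\lambda$, so $x=1$, a contradiction. Suppose that $x<1-\mu$ at a published record from $R$. His yield is $1-x>\mu$, so $y=1$. Her yield is again $1$, so $x=1$, a contradiction. Every voter can publish, and the claim follows from (E2). ∎

**Proof of Lemma 3.** Under a ban with $\delta<rv$, the Incumbent must spend a positive amount. The Challenger's only observation has positive yield, so $y=v$. Solving $\ell s(1-v)-rv(1-s)=-\delta$ gives $s=s_B\le v$. This is an equilibrium by Lemma 1(b).

Under full information, Assumption 1 forces $s>0$, and the yields are $H$ and $G$ themselves.

If $\lambda<1$, the argument for Lemma 2(b) applies. It gives $E[1_LXH]\ge\lambda\mu\ell$ and $E[1_R(1-X)H]\le\lambda\mu r$. Since $M=-\delta$ and $\ell>r$, we get $\delta=\lambda\mu=E[1_LXH]=0$. She spends nothing at zero yield, so $a=p=0$. Then (5) gives $\mu=0$ and $s=b=r=\bar s$.

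If $\lambda=1$, then $H=1$ wherever $X>0$, so $s=E[1_RY]-\delta\le\bar s$. If $\mu=0$, then (5) gives $b\ge r-\delta$. If $\mu>0$, the Challenger spends $v$, and all of it goes to $R$: outside $R$ his yield is positive only where $X>0$, and there $Y=0$. Either way $s=\bar s$.

For existence when $v\ge r$, take $(X,Y)=(1-\delta/r,1)$ on $R$, with cutoffs $(1,0)$. When $v<r$, take $X=\bar s/\ell$ on $L$ and $Y=v/r$ on $R$, with cutoffs $(1,1)$. Set all other values to zero and apply Lemma 1(b). ∎

**Proof of Proposition 1: necessity.** If $s=0$, the constant promise $y=v$ must not win. Thus $\delta\ge rv$ and (I) holds. Assume now that $s>0$.

*Case 1: $\lambda=1$.* From $E[XH]\ge s$ we get $H=1$ wherever $X>0$, so no partisan is served. By (4), $s\le\bar s$. By (5),

$$v(f-\delta)\le\mu v(1-v)\le(1-v)(a+\delta).$$

This rearranges to the last inequality in (I).

*Case 2: $\lambda=0$.* By Lemma 2(a), $H=0$ wherever $X<1$. Then (3) gives $-\delta=E[1_LXH]$. So $\delta=0$ and $H=0$ throughout $L$, that is, $Y=1$ on $L$. Also $E[1_RY]>0$, since otherwise the Incumbent would win without spending. Hence $v>\ell$ and $\mu\le m<1$.

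By Lemma 2(b), $X>0$ on $R$. Observations with $0<X<1$ have zero yield, so they have mass zero by Lemma 1(a). Thus $X=1$ on $R$, and (II) holds.

*Case 3: $0<\lambda<1$ and $\mu=0$.* By Lemma 2(b), $X=1$ on $R$. So $-\delta=E[1_LX(1-Y)]$, which forces $\delta=0$ and $Y=1$ on $L\cap\{X>0\}$. Together with Lemma 2(a), this gives $1-Y\le\lambda(1-X)$ on $L$. Using (4),

$$v\ge E[1_LY]+E[1_RY]\ge\ell-\lambda(\ell-a-s).$$

Inequality (4) also gives $\lambda\le r/s$. If $v\le\ell$, it follows that $\ell-v\le(r/s)(\ell-a-s)$. Thus (II) holds.

*Case 4: $0<\lambda<1$ and $\mu>0$.* We proceed in three steps.

First we show that $m<1$. By Lemma 2(b), $s\ge\mu\ell+(1-\mu)r>r$. By (4), $E[1_RY]>\lambda r$. So a positive mass of $R$ has $Y>\lambda$, and these voters have $X=1$ by Lemma 2(a). With Lemma 2(b), this gives

$$-\delta=M>\mu E[1_L(1-Y)]-\mu E[1_RY]\ge\mu(\ell-v).$$

Therefore $v>\ell+\delta$ and $\mu\le m<1$.

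Every swing voter now has $X>0$, so those with $X<1$ have $H=\lambda$. Let $n_L$ and $n_R$ be their masses in $L$ and $R$. Then $f\le\mu n_R$, and (3) and (4) become

$$E[1_LXH]+\delta=\lambda f,\qquad\lambda s+\delta\le E[1_RY]\le r-(1-\lambda)n_R.\tag{6}$$

Second we show that $n_L=0$. Suppose not. The equality in (6) gives $\lambda\mu n_L\le\lambda f\le\lambda\mu n_R$, so $0<n_L\le n_R$. Hence

$$s\ge\ell+r-(1-\mu)n_L-\mu n_R>2r-n_R.$$

The inequalities in (6) then give

$$r-n_R\ge\lambda(s-n_R)>2\lambda(r-n_R),$$

so $\lambda<\frac12$.

Let $y_0$ be the Challenger's promise at the blank label. A voter can show him the blank and give her record to the Incumbent alone. Her yield is then $1-y_0$ if she is in $L$ and $y_0$ if she is in $R$. One of these numbers exceeds $\lambda$. Both groups contain a positive mass of voters with $X<1$, so (E2) fails. Thus $n_L=0$ and $q=1$ on $L$.

Third we derive the remaining conditions. If $f=0$, then $\delta=0$ by (6), and (II) holds because $v>\ell$. Otherwise (6) gives $\delta\le\lambda f<f$. Lemma 2(b) and (5) give $q\ge1-m$ on $R$ and $f\le\delta+m(1-v)$.

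Put $k=f/m$, so that $k\le n_R\le r<s$. By (6), $E[1_LY]=\ell-\lambda f+\delta$. Combining this with the rest of (6) and the Challenger's budget yields

$$\lambda(s-k)+\delta\le r-k,\qquad\ell+2\delta+\lambda(s-f)\le v.\tag{7}$$

Both left-hand sides strictly increase in $\lambda$. If $\delta=0$, then (7) gives $\Gamma>0$, which is all that (2) requires. If $\delta>0$, then (7) also holds at $\lambda=\delta/f$. Since $s+f=\ell+r+p$, at that value (7) is equivalent to (2). So (III) holds. ∎

**Proof of Proposition 1: sufficiency.** In each construction, a voter's menu is a single pair of non-blank labels. She uses both and keeps her record. Promises at the blank are zero unless stated otherwise.

A politician who alone receives a record serves the voter exactly when the yield strictly exceeds that politician's cutoff. Published partisans get $x=y=0$. In constructions (II) and (III), published swing voters get

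$$(x,y)=(\mu,\,1-\lambda)\ \text{ on }L,\qquad(x,y)=(1-\mu,\,\lambda)\ \text{ on }R.\tag{8}$$

At these records both yields equal the cutoffs, so (E3) holds. In each construction we verify the hypotheses of Lemma 1(b), and then (E2).

*(I).* Let $S$ contain a share $q(t)$ of each type $t$. Let $T$ contain $S\cap R$ and a mass $a+\delta$ of $R\setminus S$. Since $s\le\bar s$, this is possible and has total mass $s+\delta\le v$.

Add partisans and voters from $L\setminus S$ to $T$ until its mass is $v$. There are enough of them exactly when $f-\delta\le1-v$. This holds because

$$v(f-\delta)\le(1-v)(a+\delta)\le(1-v)v.$$

The Incumbent's label reports membership in $S$ and the Challenger's reports membership in $T$. Set $X=1_S$, $Y=1_T$, $\lambda=1$ and $\mu=(a+\delta)/v$. Then $M=-\delta$, and the Incumbent's yield on $S$ is one. The Challenger's yield on $T$ is $\mu$. Outside $T$, the integral of $G$ is $f-\delta\le\mu(1-v)$, so his yield there is at most $\mu$.

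Give published records $(x,y)=(0,0)$ on $L$ and $(0,1)$ on $R$. These follow the cutoffs. No record is served by the Incumbent, so (E2) holds.

*(II).* Take $\mu=0$. If $v\le\ell$, take $\lambda=r/s$. Otherwise take a small $\lambda\in(0,r/s]$. In both cases

$$\ell-\lambda(\ell-a-s)\le v.$$

Define $S$, the Incumbent's label and $X=1_S$ as before. The Challenger's label distinguishes $L\cap S$, $L\setminus S$, $R$ and the partisans. His promises to these groups are $1$, $1-\lambda$, $\lambda s/r$ and $0$.

He spends $\ell-\lambda(\ell-a-s)$, and $M=0$. His yield is positive only on $L\cap S$, which he serves. Her yield is $\lambda$ on $S$ and at most $\lambda$ outside it.

Let him promise $y=1$ at the blank. The only unserved swing voters are in $L\setminus S$. If one of them approaches the Incumbent alone, her yield is $\lambda$ or $0$ and she is not served. Publishing gives her $\mu=0$. So (E2) holds.

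*(III).* Condition (2) implies $v-\ell>\delta$, so $m<1$. Take $\mu=m$ and $k=f/m$. Then $k\le r<s$. Take $\lambda=\delta/f$ if $\delta>0$, and a small $\lambda>0$ if $\delta=0$. By (2), the inequalities (7) hold. Put

$$n=\lambda f-\delta\ge0,\qquad j=\lambda(s-k)+\delta\le r-k.$$

Let $K$ contain a share $(1-q(t))/m$ of each type $t\in R$, so that its mass is $k$. Both labels identify $K$, and on it $(X,Y)=(1-m,\lambda)$.

Outside $K$, the Incumbent's label reports membership in a set $S$, and $X=1_S$. The set $S$ consists of $L$, $R\setminus K$ and a share $q(t)$ of each partisan type. Its mass is $s-k+f$, and the resulting allocation is $q$.

Outside $K$, the Challenger's label reports membership in a set $T$, and $Y=1_T$. To build $T$, take all but a mass $n$ of $L$, together with a mass $j$ of $R\setminus K$. By (7), this has mass at most $v-\lambda k$. Add voters from outside $L\cup K$ until the mass equals $v-\lambda k$. The mass left outside $K\cup T$ must then be

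$$1-v-k+\lambda k\ \ge\ \lambda k-\frac\delta m\ =\ \frac nm,\tag{9}$$

where we used $f\le\delta+m(1-v)$. Since $n/m\ge n$, there are enough voters to add.

We have $EY=v$ and $M=n-\lambda f=-\delta$. The Challenger's yield on $K$ is $m$. On $T$, the integral of $G$ is $\ell-n=m(v-\lambda k)$, so his yield is again $m$. On the remaining voters the integral is $n$, so his yield is at most $m$ by (9).

The Incumbent's yield on $K$ is $\lambda$. On $S$, the integral of $H$ is at least $n+j=\lambda(s-k+f)$, so her yield is at least $\lambda$. Elsewhere it is zero.

The only swing voters with $X<1$ are in $K$. If one of them approaches the Incumbent alone, her yield is $\lambda$ or $0$ and she is not served. Publishing gives her $1-m$, which she already has. So (E2) holds. ∎

**Proof of Proposition 2.** Put $u=\delta/m=\delta v/(\ell+\delta)$. As a polynomial in $u$, the expression $(r+u)^2-4u(\ell+r)$ has roots $(\sqrt{\ell+r}\pm\sqrt\ell)^2$. The larger root exceeds $r$. By (1), the smaller root satisfies

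$$\tau=\frac{r^2}{(\sqrt{\ell+r}+\sqrt\ell)^2}<\frac{r^2}{4\ell}=\frac{\ell}{4(1+4\ell)^2}\le\frac1{64}.\tag{10}$$

In particular $\tau<r$.

(a) The hypothesis implies $\delta>0$, which excludes (II). Suppose that (III) holds, and put $k=f/m$. Then $u<k\le r$ and $m<1$. Dividing (2) by $m$ gives

$$u(\ell+r)\le k(r+u-k)\le\frac{(r+u)^2}{4}.$$

Since $u<r$, we conclude that $u\le\tau$. Hence $\delta v\le\tau(\ell+\delta)$ and $\delta=mu<1/64$, contrary to the hypothesis. Only (I) remains.

(b) If $\delta=0$, serve $R\cup[0,p]$ for a small $p>0$ and apply (II). Otherwise $0<u<\tau$, and $m<1$ because $\delta<r$.

Put $k=(r+u)/2$ and $f=mk$, so that $u<k<r$. Let $q=1$ on $L\cup[0,p]$, let $q=1-f/r$ on $R$, and let $q=0$ elsewhere. Then $q\ge1-m$ on $R$, and

$$0<f-\delta=\frac{m(r-u)}2\le m(1-v).$$

Since $v-\ell\ge r$, we have $\Gamma=k$. Condition (2) reads $u(\ell+r+p)\le(r+u)^2/4$, which holds for small $p>0$ because $u<\tau$. For $p\le f$, spending $s=\ell+r-f+p$ lies in $(r,v]$. So (III) holds. ∎

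**Proof of Proposition 3.** We maximize $U$ over (I). This calculation is valid for every $\delta$ allowed by Assumption 1.

Given $a$ and $b$, it is best to serve the poorest voters in $L$ and in $R$. The surplus is then $a(\frac12+\ell-\frac a2)+\frac12b(1-b)$. Raising $b$ increases the surplus and preserves the last inequality in (I), so $a+b=\bar s$ at the optimum. Every voter in $L$ values the good more than every voter in $R$, so $a$ is as large as that inequality allows.

If $v\le\frac12$, then $(1-v)\min\{r,v\}\ge rv$, and $a=\bar s$ is allowed. If $v>\frac12$, then $\bar s=r-\delta$, and the inequality reads $(2v-1)a\le(1-v)\delta$. This proves the formula.

Now let $r^2/(2v)\le\delta\le rv/2$. By (10) and $\delta<\ell$,

$$\tau(\ell+\delta)<\frac{r^2}2\le\delta v,$$

so Proposition 2(a) applies. Here $r\le v^2\le v$, so $r/2\le\bar s\le r$. Swing voters have $1-t>\frac13$, and therefore $r/6\le U^*\le r$. Lemma 3 gives $rv/(4\ell)\le U_B\le v/2$. The bounds follow from $r>\alpha/6$ and $\ell<\alpha/2$. ∎

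**Proof of Proposition 4.** (a) Condition (III) requires $v>\ell$. Condition (II) requires $s\ge r$, so here it allows only $v=r$ and $q=1_R$, which also satisfies (I). The maximum over (I) was computed in the previous proof.

(b) The allocation $q_R$ is the best one in (II). It serves $R\cup[0,\ell-r]$, and $\ell-r=4\ell r$ by (1). Hence

$$U(q_R)\ge\tfrac12r(1-r)+2\ell r.$$

Allocations in (I) yield at most $\frac12r(1-r)+\ell r$, so they are worse. The allocation $q_L$ is best among those that satisfy the budget and the pointwise bounds in (III). This proves $U^*\le\max\{U(q_R),U(q_L)\}$.

If $v\ge\frac12+r$, then $q_R=1_{[0,v]}$ is the planner's allocation, and equality follows. If $v<\frac12+r$, then $1-v>r$, so (III) reduces to its pointwise bounds and $0<f<mr$. The pointwise bounds cost $\ell+r(1-\ell/v)<v$, so some affordable allocation satisfies (III). Mixing it with $q_L$ gives attainable allocations arbitrarily close to $q_L$, and equality follows again. In this second case both $q_R$ and $q_L$ serve a positive mass of types above $v$, so both fall short of the planner.

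(c) We always have $U_B\le v/2$. If $v\le r$, part (a) gives $U^*>v/2$.

If $r<v\le\ell$, then, since $s_B$ increases in $v$ and $\ell-r<\frac12$,

$$s_B\le\frac{r}{1-(\ell-r)}\le r\big(1+2(\ell-r)\big)<r(1+2\ell-r).$$

The last term is twice the maximum of $U$ over (I).

If $\ell<v<\frac12+r$, then

$$2U(q_R)-v=(v-r)(1-v+r)-r^2>2\ell r-r^2>0.$$

If $\frac12+r\le v<1$, then $U^*=v-v^2/2>v/2$.

(d) Assume that $s>0$, and let $x_0$ be the Incumbent's promise at the blank. A partisan's record has zero yield. By Lemma 1(a) and Assumption 2, partisans therefore keep their records.

If $x_0=1$, then (E2) gives $s=1>v$. If $0<x_0<1$, then Lemma 2(a) gives $H=\lambda$ for all voters who keep their records. These include partisans, so the blank has zero yield, contrary to Lemma 1(a). Hence $x_0=0$ and $p=0$.

Every voter with $X>0$ has thus given the Incumbent her record, and so has $H\ge\lambda$ and $H>0$. By (3) and Lemma 2(a),

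$$\lambda a\le E[1_LXH]=E[1_R(1-X)H]\le\lambda(r-b).$$

If $\lambda>0$, this gives $a+b\le r$. If $\lambda=0$, it gives $a=0$. In both cases $s\le r$. ∎

### B Extension: public disclosure only

A regulator may be able to prohibit private approaches to a politician but unable to stop a voter from speaking in public. Suppose that a voter can only keep or publish her record.

**Proposition 5.** *In this model:*

*(a) If $\delta(v-r)>\ell r$, every equilibrium allocation satisfies (I).*

*(b) If $v>\ell+r$ and $\delta(v+\ell-r)\le\ell r$, some equilibrium of some regime spends $v(1-\delta/r)>v/2$ and serves the poorest voters with probability $1-\delta/r$.*

**Proof.** (a) The case $s=0$ is unchanged. For $s>0$, the proof of Lemma 2(b) used only publication. If $\lambda<1$, that lemma and (5) give

$$\delta\le E[1_RY(1-X)]\le\mu r\le\frac{r(\ell+\delta)}{v},$$

contrary to the hypothesis. So $\lambda=1$, and Case 1 in the proof of Proposition 1 applies.

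(b) Let $S$ have mass $v$ and consist of all swing voters and the poorest partisans. Both labels report membership in $S$. Put $\lambda=r/v$ and $\mu=\delta/r$. The hypotheses give

$$\mu\le\frac{\ell}{v+\ell-r}<\frac12.$$

Set $(X,Y)=(1-\mu,1)$ on $S$. Promises are zero outside $S$, at the blank and at published partisan records. Use (8) at the other published records.

Then $M=-\delta$ and $EY=v$. On $S$, the Incumbent's yield is $\lambda$ and the Challenger's is $(\ell(1-\mu)+r\mu)/v\ge\mu$. Both yields vanish outside $S$, so Lemma 1(b) applies. A swing voter who publishes gets $\mu$ or $1-\mu$, and neither exceeds what she already has. ∎

For a fixed budget, the two bounds on $\delta$ have a ratio tending to one as $\alpha\to0$. Part (a) uses neither Assumption 2 nor the right to withhold labels. It applies at $\delta=rv/2$ for all sufficiently small $\alpha$, and the surplus is then at most $r\le(2\alpha/v)U_B$. The right to publish is therefore enough to make the loss relative to a ban unbounded.
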